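# On False Heading Information in Attitude Filtering Using Matrix Fisher Distributions with Anisotropic Gyro Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper addresses whether attitude filters with the matrix Fisher distribution (MFD) can be trusted when the heading is unknown. By following the distribution along Bayes' rule, we show that an MFD with anisotropic tilt covariance turns measurements of the vertical into heading information that the data do not contain. The effect is computed exactly for a body with zero gyro readings, in the limit where the noise variances of the gyros and of the vertical sensor are of order $\varepsilon\to0$. Consider the fast filter of Wang, Gui and Zhong with the exact likelihood and the true noise covariances. After $t/\sqrt\varepsilon$ steps, it reports a heading concentration asymptotic to $\sqrt{\gamma/(\mu\varepsilon)}\tanh(t\sqrt{\gamma\mu})$, with explicit $\gamma$ and $\mu$, while its heading error is asymptotically uniform on the circle. This holds for every anisotropic positive definite gyro covariance, unless the vertical lies along one of at most two body axes. It persists when a weak heading sensor is added, although that sensor suffices for the same filter to converge if it is given an isotropic gyro covariance. For concentrated priors, with the small-noise limit taken first, the same rate $\gamma$ governs a class of propagation rules that includes first-moment matching. The defect therefore does not come from linearization.

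## I. INTRODUCTION

Attitude estimators are often started, or left running, without a usable heading reference. The gyros and a measurement of the vertical then fix the tilt but say nothing about the rotation around the vertical. A stochastic filter should report this ignorance, because the reported uncertainty decides how much weight a later heading measurement receives.

Deterministic observers on $SO(3)$, such as those in [1], have large regions of attraction but carry no uncertainty. Kalman-type filters [2] carry a covariance, and they can acquire information along unobservable directions [3], [4]. The known cause is linearization at changing estimates. The invariant extended Kalman filter (IEKF) [5], [6] and related equivariant designs [7] remove this cause by a suitable choice of error.

Filters based on directional statistics need no linearization in the measurement update. The matrix Fisher distribution (MFD) is conjugate to isotropic vector measurements [8], [9], and it can represent a completely unknown heading. Lee [8] propagates it by matching the first moment, and this approach has been extended to gyro bias [10] and to extended poses [11]. It was used in [12] to study when a single direction makes the attitude observable. Wang, Gui and Zhong [13] replaced moment matching by a closed-form propagation and proved almost global stability as an observer with exact attitude measurements. They traced the good behavior under large errors to two properties of Bayes' rule for MFDs, which hold however the prior is computed. One of them is that the posterior concentration depends on the measured value.

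Since the update is exact, one may expect that these filters cannot create information. In this paper, we show that they do, through this same dependence on the measured value. To our knowledge, the effect has not been described before. The results concern zero gyro readings and the small-noise limit, and are organized as follows.

In Section III, one filtering step is expressed in coordinates adapted to a known tilt and an uncertain heading. This reveals a third property of MFDs:

- A measurement of the vertical leaves the heading distribution unchanged for all measured values only if the tilt covariance is isotropic.
- Otherwise, the heading parameter changes by an amount of order one, which does not vanish as the sensors improve.

In Section IV, these changes are shown to accumulate. With the exact model and anisotropic horizontal gyro noise, the fast filter locks onto a random heading and reports a standard deviation of order $\varepsilon^{1/4}$ (Theorem 4.1). The growth of its confidence is found in closed form on horizons of order $\varepsilon^{-1/2}$. The failure also occurs with a weak heading sensor, in which case an isotropic design covariance restores convergence (Theorem 4.2).

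In Section V, the growth rate is shown to be the same for all propagation rules that approach the Kalman prediction in a stated sense, provided that the prior is concentrated (Theorem 5.1). The conclusion is drawn in Section VI.

## II. PRELIMINARIES

### A. Notations and Some Facts

Vectors in $\mathbb R^3$ are identified with pure quaternions, and $R(q)$ is the rotation $x\mapsto qx\bar q$ of a unit quaternion $q$. The span of $1$ and $\mathrm i:=e_3$ is identified with $\mathbb C$ and with $\mathbb R^2$. A vector is written as $x=\mathrm ix_3+x_\perp e_1$, where $x_\perp=x_1+\mathrm ix_2$. For complex $\zeta,\omega,a,b$,

$$(\zeta+\omega e_1)(a+be_1)=(\zeta a-\omega\bar b)+(\zeta b+\omega\bar a)e_1. \tag{1}$$

The rotation by $\theta$ about the vertical $e_3$ is denoted by $Z(\theta)$.

For $x\in\mathbb C$, $[x]$ is the real $2\times2$ matrix of multiplication by $x$. For a symmetric $2\times2$ matrix $N$, define $\langle N\rangle=N_{11}-N_{22}+2\mathrm iN_{12}$, which vanishes exactly when $N$ is a multiple of $I$. We have

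$$2\zeta^TN\zeta=\operatorname{tr}(N)|\zeta|^2+\operatorname{Re}\big(\overline{\langle N\rangle}\zeta^2\big),\quad \langle[x]^TN[x]\rangle=\bar x^2\langle N\rangle,\quad \langle N^{-1}\rangle=-\frac{\langle N\rangle}{\det N}. \tag{2}$$

Matrix norms are operator norms, and $C$ denotes constants independent of $\varepsilon$. Let $L=\log(1/\varepsilon)$. The notation $A\doteq B$ means $A-B=O(\sqrt\varepsilon L^C)$.

### B. Distributions on SO(3)

The MFD $\mathcal M(F)$ has a density proportional to $\exp\operatorname{tr}(F^TR)$. A maximizer $\hat R=R(\hat q)$ is called a mean attitude. If it is not unique, any selection based on $F$ is allowed.

In terms of quaternions, the MFD is a Bingham distribution [14]:

$$\operatorname{tr}(F^TR(q))=\text{const}-K(q).$$

Here $K$ is a quadratic form on $\mathbb R^4$ with eigenvalues $0$, $2(s_2+s_3)$, $2(s_1+s_3)$ and $2(s_1+s_2)$, where $s_1\ge s_2\ge|s_3|$ are the proper singular values of $F$. We write

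$$\kappa(F)=s_2+s_3$$

for the concentration about the least certain axis. When $\kappa$ is large, the reported variance about this axis is approximately $1/\kappa$.

### C. System Models

The gyro readings are zero, so the attitude and the measurements obey

$$R_k=R_{k-1}\exp(\sqrt\varepsilon\,w_k^\wedge),\qquad y_k=R_k^Te_3+\sqrt\varepsilon\,v_k,\qquad y_k'=R_k^Te_1+j^{-1/2}v_k'. \tag{3}$$

The noises $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,\sigma^2I)$ and $v_k'\sim\mathcal N(0,I)$ are independent of each other and of $R_0$, with $Q\succ0$ and $\sigma>0$. The heading sensor $y'_k$ has weight $j\ge0$, and $j=0$ means that it is absent.

An MFD-based filter applies a propagation rule $\Phi$ and then Bayes' rule with the exact likelihood:

$$F_k=\Phi(F_{k-1})+(\varepsilon\sigma^2)^{-1}e_3y_k^T+j\,e_1y_k'^T. \tag{4}$$

The rule of [13] writes $F=N\hat R$ and keeps $\hat R$. It replaces $\bar N=\operatorname{tr}(N)I-N$ by $(\bar N^{-1}+\varepsilon\hat RQ_d\hat R^T)^{-1}$, extended continuously to singular $\bar N$. Here $Q_d\succ0$ is the design covariance. Since $K(q)=2x^T\bar Nx$, where $x$ is the vector part of $q\hat q^{-1}$, this rule is equivalent to

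$$K^-(q)=\min_{w\in\mathbb R^3}\Big\{K\big(q-\tfrac{\sqrt\varepsilon}2\hat qw\big)+\tfrac12w^TQ_d^{-1}w\Big\}. \tag{5}$$

The left-invariant version in [13] gives the same form. We refer to (4) and (5) as the *fast filter*.

## III. MECHANISM OF FALSE INFORMATION CAUSED BY MFDS

### A. Distributions near a circle of SO(3)

When only the tilt is known, the MFD concentrates near a circle of attitudes. General asymptotics for such degenerate Bingham distributions are given in [15]. The following exact coordinates are sufficient here.

**Definition 3.1.** Describe an attitude relative to the true one by $R=R(q)R_k$, and write $q=\zeta+\frac{\sqrt\varepsilon}2\omega e_1$ with $\zeta,\omega\in\mathbb C$. If the $\omega\omega$ block of $K$ is positive definite, completing the square gives

$$K=\tfrac12(\omega-X\zeta)^T\Sigma^{-1}(\omega-X\zeta)+|z||\zeta|^2-\operatorname{Re}(\bar z\zeta^2), \tag{6}$$

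where $X$ and $\Sigma\succ0$ are real $2\times2$ matrices and $z=re^{\mathrm i\varphi}\in\mathbb C$. We call $(\Sigma,X,z)$ the *ridge coordinates* of the MFD.

The last two terms in (6) have this form because the Schur complement $H$ of the $\omega\omega$ block is singular and positive semi-definite. By (2), $z=-\langle H\rangle/2$. The parameter $z$ is the von Mises parameter of the heading.

The mean attitude corresponds to $\zeta\propto e^{\mathrm i\varphi/2}$ and $\omega=X\zeta$. If $r=0$, we let the selected mean attitude define $\varphi$. Multiplying $q$ on the left by $e^{-\mathrm i\varphi/2}$ makes $z=r$ real and conjugates $\Sigma$ and $X$ by a rotation. We call this the *aligned frame*. In it, the last two terms of (6) equal $2r(\operatorname{Im}\zeta)^2$.

Applying the min–max principle to the subspaces $\{\omega=X\zeta\}$ and $\{\operatorname{Re}\zeta=0\}$ gives, whenever $2\varepsilon r\|\Sigma\|\le1$,

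$$\frac{r}{1+\varepsilon\|X\|^2/2}\le\kappa\le r,\qquad \hat RR_k^T=Z(\varphi)+O(\sqrt\varepsilon\|X\|). \tag{7}$$

Thus $r$ is the reported heading concentration and $\varphi$ is the heading error. From now on, $\Sigma_k$ and $X_k$ refer to $F_k$ in its aligned frame, and $\rho_k=\sqrt\varepsilon\,r_k$.

### B. The evolution along one filtering step

Introduce the quantities

$$R_{k-1}Q_dR_{k-1}^T=\begin{bmatrix}P&c\\c^T&p_3\end{bmatrix},\quad w=R_{k-1}w_k,\quad \nu=-\mathrm i(R_kv_k)_\perp,\quad m=j+\sqrt j\,\overline{(R_kv_k')_\perp},$$

and let $(0\ \ c)$ be the matrix with columns $0$ and $c$.

**Theorem 3.1.** Let $j$ be bounded and $|w_k|,|v_k|,|v'_k|\le L$. Suppose that $C^{-1}I\preceq\Sigma_{k-1}\preceq CI$, $\|X_{k-1}\|\le CL$ and $\rho:=\rho_{k-1}\le C$. Define

$$S=\Sigma_{k-1}+P+\sigma^2I,\qquad E=[w_\perp+\nu]-X_{k-1}-2\rho\,(0\ \ c).$$

Then the ridge coordinates of the next parameter $F_k$ of the fast filter, expressed in the aligned frame of $F_{k-1}$, satisfy

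$$\begin{aligned}\Sigma^+&\doteq\sigma^2I-\sigma^4S^{-1},\qquad X^+\doteq[\nu]-\sigma^2S^{-1}E,\\ z^+&\doteq r_{k-1}-p_3\rho^2-\mathrm i\rho w_3-\tfrac14\langle E^TS^{-1}E\rangle+e^{-\mathrm i\varphi_{k-1}}m.\end{aligned} \tag{8}$$

*Proof.* Left multiplication by a unit complex number commutes with (5) and preserves the likelihood of $y_k$, so we may work in the aligned frame. The matrices $\Sigma$ and $X$ depend only on the $\omega\omega$ and $\omega\zeta$ blocks of $K$. Hence a perturbation of $K$ with coefficients $\doteq0$ changes $(\Sigma,X,z)$ by amounts $\doteq0$, however large $r$ is.

*1) Propagation.* Put $\alpha=\operatorname{Im}\zeta$ and $b=\omega-X\zeta$. Then $K=2r\alpha^2+\frac12b^T\Sigma^{-1}b$ is the Gaussian exponent of $(\alpha,b)$ with covariance $\operatorname{diag}(1/(4r),\Sigma)$.

For $x\in\mathbb R^3$, (1) shows that the displacement $\frac{\sqrt\varepsilon}2\hat qx$ changes $2\alpha/\sqrt\varepsilon$ by $x_3$ and $b$ by $x_\perp$, up to linear maps of $x$ that are $\doteq0$. The minimization (5) adds the covariance of these changes, with $x\sim\mathcal N(0,R_{k-1}Q_dR_{k-1}^T)$. Therefore

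$$r^-=\frac r{1+\varepsilon r\tilde p_3}\doteq r-p_3\rho^2,\qquad \tilde p_3\doteq p_3.$$

The regression coefficient of $b$ on $\alpha$ becomes $\doteq2\rho c$, and the conditional covariance of $b$ becomes $\doteq\Sigma+P$. Hence $X^-\doteq X+2\rho(0\ \ c)$ and $\Sigma^-\doteq\Sigma+P$. The case $r=0$ follows by continuity.

*2) Change of reference from $R_{k-1}$ to $R_k$.* We substitute $q=q'\exp(\sqrt\varepsilon w/2)$. By (1),

$$\zeta=\big(1+\tfrac{\mathrm i\sqrt\varepsilon}2w_3\big)\zeta'+O(\varepsilon L^2)(|\zeta'|+|\omega'|),\qquad \omega\doteq\omega'+w_\perp\zeta'.$$

Since $r=O(\varepsilon^{-1/2})$, this subtracts $[w_\perp]$ from $X^-$ and $\mathrm i\rho w_3$ from $z$, up to terms $\doteq0$.

*3) Measurements.* With $v=R_kv_k$, the negative log-likelihood of $y_k$ is

$$\frac{|q(e_3+\sqrt\varepsilon v)-e_3q|^2}{2\varepsilon\sigma^2}\doteq\frac{|\omega-\nu\zeta|^2+v_3^2|\zeta|^2}{2\sigma^2},$$

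because $qe_3-e_3q=-\sqrt\varepsilon\,\mathrm i\omega e_1$. Completing the square in $\omega$ gives $\Sigma^+$ and $X^+$ as in (8), and leaves the term $\frac12\zeta^TE^TS^{-1}E\zeta$. This term adds $-\frac14\langle E^TS^{-1}E\rangle$ to $z$.

Before alignment, the $\zeta\zeta$ block contributed by $y'_k$ is $-\operatorname{Re}(\bar m\zeta^2)$, and its other blocks are $\doteq0$. This gives the last term in (8).

*4) Normalization.* Finally, the smallest eigenvalue is subtracted from the form. It is at least $-CL$. It is at most the value at the predicted mean attitude, which is $O(L^2)$. Since $|q|^2=|\zeta|^2+\varepsilon|\omega|^2/4$, the subtraction changes $(\Sigma,X,z)$ by amounts $\doteq0$. ∎

Let $\vartheta=\sigma^2/(\sigma^2+\lambda_{\min}(Q_d))<1$, so that $\|\sigma^2S^{-1}\|\le\vartheta$.

**Lemma 3.1.** Fix $F_0$ and $\bar\rho>0$. Let $j$ be bounded, let $\varepsilon$ be small, and let all noise samples have norm at most $L$. Then $\Sigma_1\doteq\sigma^2I$, $X_1\doteq[\nu_1]$ and $r_1=O(L)$. As long as $\rho$ has not exceeded $\bar\rho$, the hypotheses of Theorem 3.1 hold at each later step, and

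$$\|X_k\|\le\vartheta\|X_{k-1}\|+C(1+|w_k|+|\nu_k|). \tag{9}$$

*Proof.* By (5), the first predicted form is bounded independently of $\varepsilon$. Its $\omega\omega$ and $\omega\zeta$ blocks are therefore $\doteq0$, and steps 3) and 4) above give the initial values.

By (8), $\Sigma^+$ lies between $\sigma^2(1-\vartheta)I$ and $\sigma^2I$ up to terms $\doteq0$, and (9) holds. Alignment does not change norms, so the claim follows by induction. ∎

### C. Comparisons and discussions

The term $-\frac14\langle E^TS^{-1}E\rangle$ in (8) comes from Bayes' rule alone and is of order one.

**Proposition 3.1.** Let $S=\Sigma^-+\sigma^2I$ and $E=[\nu]-X^-$. Then $\langle E^TS^{-1}E\rangle=0$ for all $\nu\in\mathbb C$ if and only if $\Sigma^-$ is a multiple of $I$ and $X^-=[x]$ for some $x\in\mathbb C$.

*Proof.* By (2), the part that is quadratic in $\nu$ is $\langle S^{-1}\rangle\bar\nu^2$. It vanishes exactly when $\Sigma^-$ is a multiple of $I$. In that case, write $X^-\zeta=x\zeta+x'\bar\zeta$. Then $\langle E^TE\rangle=-4\overline{(\nu-x)}\,x'$, which vanishes for all $\nu$ exactly when $x'=0$. ∎

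The proposition has a geometric explanation. The tilt seen by the sensor is $\bar\zeta\omega$. Under (6), its covariance at a given heading is $[\zeta]^T\Sigma[\zeta]$, an ellipse that turns by half of the heading angle. The true ellipse is fixed in the body and does not depend on the heading. The filter thus reads the orientation of its innovations as evidence about the heading.

The right-invariant IEKF behaves differently. A measurement of the vertical adds a multiple of $I-e_3e_3^T$ to its information matrix, so the information along $e_3$ never increases [5].

## IV. THE FAST FILTER WITH AN UNKNOWN HEADING

### A. False lock

Let $u=R_0^Te_3$ be the initial vertical in the body frame. Let $p_1\ge p_2$ be the eigenvalues of the quadratic form $Q$ restricted to $u^\perp$. Define

$$\gamma=\frac{p_1-p_2}{4}\left(\frac1{\sqrt{p_2^2+4p_2\sigma^2}}-\frac1{\sqrt{p_1^2+4p_1\sigma^2}}\right),\qquad \mu=\frac1{u^TQ^{-1}u}. \tag{10}$$

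We have $\gamma>0$ exactly when $p_1>p_2$. An ellipsoid that is not a sphere has at most two circular central sections. Hence, for every anisotropic $Q$, we have $\gamma>0$ unless $u$ lies along one of at most two axes.

**Theorem 4.1.** Consider (3) with $R_0=Z(\theta)R_*$, where $\theta$ is uniform on the circle and $R_*$ is fixed with $p_1>p_2$. Let $j=0$, or more generally $j=O(\varepsilon^\beta)$ for some $\beta>0$. Run the fast filter with $Q_d=Q$ from any fixed $F_0$. Then, for every $t>0$ and $k=\lfloor t/\sqrt\varepsilon\rfloor$, the following hold as $\varepsilon\to0$.

(i) The reported concentration satisfies

$$\sqrt\varepsilon\,\kappa(F_k)\to\sqrt{\gamma/\mu}\,\tanh\big(t\sqrt{\gamma\mu}\big)\quad\text{in probability}. \tag{11}$$

(ii) The error $\hat R_kR_k^T$ converges in distribution to a uniformly distributed rotation about $e_3$.

*Proof.* See Appendix A. ∎

If $R_0$ is uniform on $SO(3)$ and $Q$ is anisotropic, the theorem applies conditionally on almost every $u$. With $F_0=0$, the prior, the noise covariances and the likelihood are then all exact. Nevertheless, the filter's distribution collapses onto a point that is asymptotically unrelated to the true heading. For $j=0$, the exact posterior of the heading is uniform at all times, because the data do not depend on $\theta$.

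The false confidence also blocks a heading sensor that becomes available later.

**Corollary 4.1.** Statements (i) and (ii) remain true after any fixed number of further steps in which $j$ is any fixed constant.

*Proof.* By Theorem 3.1, each such step changes $z$ by $O(L^2)$ with probability tending to one. Since $r$ is of order $\varepsilon^{-1/2}$, the claim follows from (7). ∎

**Remark 4.1.** Replacing $y_k$ by $y_k/|y_k|$ changes $\nu$ by a term $\doteq0$, so the theorem is unaffected. For $j=0$, it therefore covers the direct attitude branch of Algorithm 1 in [13], with $N^m=(\varepsilon\sigma^2)^{-1}e_3e_3^T$ and measurements whose vertical is $y_k/|y_k|$. We do not analyze the linearized Wahba likelihood that [13] uses for several vectors. The stability theorem of [13] assumes exact attitude measurements and is not contradicted.

### B. Filtering with an isotropic design covariance

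The next theorem shows that, for $j=\varepsilon^\beta$ with $\beta<1/2$, the data in Theorem 4.1 do determine the heading. The same algorithm finds it when it is given an incorrect but isotropic covariance.

**Theorem 4.2.** Consider (3) with any $Q\succ0$, any $R_0$, and $j=\varepsilon^\beta$, where $0<\beta<1/2$. Run the fast filter with $Q_d=aI$, $a>0$, from any fixed $F_0$. Then, for every $t>0$ and $k=\lfloor t/\sqrt\varepsilon\rfloor$,

$$\hat R_kR_k^T\to I,\qquad \kappa(F_k)/(jk)\to1\quad\text{in probability}.$$

*Proof.* With probability tending to one, all samples up to step $k$ have norm at most $L$. In Theorem 3.1 we now have $P=aI$, $c=0$ and $p_3=a$.

Let $\|A\|_\circ=\|A[\mathrm i]-[\mathrm i]A\|$. This seminorm is invariant under alignment, vanishes on all $[x]$, and equals $|\langle A\rangle|$ for symmetric $A$. Up to terms $\doteq0$, (8) gives

$$\|\Sigma_l\|_\circ\le\vartheta^2\|\Sigma_{l-1}\|_\circ,\qquad \|X_l\|_\circ\le\vartheta\|X_{l-1}\|_\circ+CL\|\Sigma_{l-1}\|_\circ .$$

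Both quantities are $\doteq0$ at $l=1$, and hence at all later steps. It follows that $\langle E^TS^{-1}E\rangle\doteq0$. Undoing the alignment, we obtain

$$z_l\doteq\lambda_lz_{l-1}+m_l,\qquad \lambda_l=1-a\varepsilon r_{l-1}-\mathrm i\sqrt\varepsilon\,(R_{l-1}w_l)_3 .$$

Since $|\lambda_l|\le1+C\varepsilon L^2$, we have $r_l=O(L+l\varepsilon^{\beta/2}L)$. Thus $\rho_l$ stays small, the recursion is valid up to step $k$, and $\sum_l\varepsilon r_l\to0$.

By Doob's inequality, the partial sums of $\operatorname{Im}\lambda_l$ tend to zero uniformly. The products $\lambda_{l+1}\cdots\lambda_k$ are therefore $1+o(1)$ uniformly in $l$, and their total variation in $l$ is $O(L)$.

The variables $m_l-j$ are independent and centered with variance $2j$. Their partial sums are at most $\sqrt{jk}\,L$ with probability tending to one. Summation by parts gives

$$z_k=jk(1+o(1))+O\big(\sqrt{jk}\,L^2+L^C\big).$$

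Since $jk$ grows like $\varepsilon^{\beta-1/2}$, we have $z_k/(jk)\to1$. The conclusion follows from (7). ∎

### C. Numerical example

Consider a level vehicle updated at 10 Hz. Let the gyro noise densities be $2$, $1$ and $1\ \mathrm{deg}/\sqrt{\mathrm s}$ on the two horizontal axes and the vertical axis, and let the direction noise be $0.32^\circ$. This corresponds to $\varepsilon=3.05\times10^{-5}$, $p_1=4$ and $p_2=\mu=\sigma^2=1$.

Then $\gamma=0.203$. In (11), the concentration saturates at $\sqrt{\gamma/(\mu\varepsilon)}\approx82$, on a time scale of about 400 steps, or 40 s. The reported heading standard deviation is then about $6.3^\circ$, although no heading has been measured. These values are evaluations of the limit formula, not simulation results.

## V. OTHER PROPAGATION RULES

The rule (5) is derived from a linearized error system, which suggests that a more accurate propagation might remove the defect. We show that moment matching does not. In this section, $P$ is the horizontal block of $R_0QR_0^T$.

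**Definition 5.1.** A family of rules $\Phi_\varepsilon$ is *Kalman-compatible* if the following two conditions hold as $\varepsilon\to0$.

1. $\Phi_\varepsilon(F)\to F$ for every fixed $F$.
2. Suppose that the ridge coordinates of $F^\varepsilon$, relative to attitudes tending to $R_0$, converge to $(\Sigma,X,z)$ with $\Sigma\succ0$ and $r=|z|>0$. Then those of $\Phi_\varepsilon(F^\varepsilon)$ converge, in the aligned frame, to $(\Sigma+Y(r),X,r)$. Here $Y(r)\succeq p_2I$, and $Y(r)=P+O(1/r)$ as $r\to\infty$.

The second condition says that the rule approaches the Kalman prediction once the heading is also concentrated.

**Proposition 5.1.** The rule (5) with $Q_d=Q$ is Kalman-compatible, with $Y(r)=P$. The first-moment matching of [8] is Kalman-compatible, with

$$Y(r)=A(r)P+(1-A(r))\tfrac12\operatorname{tr}(P)I,\qquad A=I_1/I_0,$$

where $I_0$ and $I_1$ are modified Bessel functions.

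*Proof.* The first statement follows from step 1) in the proof of Theorem 3.1. For the second, see Appendix B. ∎

**Theorem 5.1.** Consider (3) with $j=0$ and $R_0=Z(\theta)R_*$, where $\theta$ is fixed and $p_1>p_2$. Run (4) with a Kalman-compatible rule from $F_0=(r_0/2)R_*$, so that $\kappa(F_0)=r_0$. For every $\eta>0$, there is $C_\eta$ such that, for all $r_0\ge C_\eta$ and all $k\ge1$, the inequalities

$$|\kappa(F_k)-r_0-\gamma k|\le C_\eta k^{2/3},\qquad \|\hat R_kR_k^T-Z(-\theta)\|\le C_\eta r_0^{-1/3}$$

hold together with a probability whose lower limit as $\varepsilon\to0$ is at least $1-\eta$.

*Proof.* Fix the noise samples and let $\varepsilon\to0$. By the first condition of Definition 5.1, we have $\Sigma_1\to\sigma^2I$, $X_1\to[\nu_1]$ and $z_1\to r_0e^{-\mathrm i\theta}$.

Steps 2) to 4) in the proof of Theorem 3.1 do not involve the propagation rule. By induction, the ridge coordinates therefore converge to the solution of the recursion (A1) in Appendix A, as long as that solution has $r\neq0$. In this limit, $\varepsilon=\delta=0$, and $P$ is replaced by $Y(r_{k-1})$ in $S_k$.

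Choose $\Lambda$ such that $|\nu_1|\le\Lambda$ and (A4) hold with probability at least $1-\eta$. For large $r_0$, Lemma A.1 started at step 1 shows that $r$ never vanishes and gives both bounds for the limit. The conclusion follows from (7), after enlarging the constant. ∎

Thus every such filter gains $\gamma$ units of heading concentration per measurement, while its heading error stays near its initial value.

## VI. CONCLUSION

This paper studied MFD-based attitude filters with a known tilt and an unknown heading. An MFD cannot hold an anisotropic tilt covariance fixed in the body, so exact Bayesian fusion converts tilt innovations into heading information. With anisotropic horizontal gyro noise, this makes the correctly tuned fast filter lock onto a random heading, with a confidence given by (11). Moment matching has the same growth rate for concentrated priors. An isotropic design covariance avoids the failure in the setting of Theorem 4.2, at the price of a mismatched Kalman gain for the tilt.

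The results are small-noise limits for zero gyro readings. Maneuvering bodies, the unscented rule of [8], and infinite horizons at a fixed noise level are not covered.

## APPENDIX A

*1) Reduction to a recursion with independent noise.* We condition on $\theta$, and all estimates are uniform in it. Rotate the inertial axes about $e_3$ so that the horizontal block of $R_0QR_0^T$ is $P=\operatorname{diag}(p_1,p_2)$. This affects only $F_0$ and the second reference vector. Let $c$ and $p_3$ be the remaining blocks. Then $\mu=p_3-c^TP^{-1}c$.

The process $R_k-R_0$ is a martingale with increments of variance $O(\varepsilon)$, plus a drift $O(\varepsilon k)$. By Doob's inequality and Gaussian tail bounds, there is an event $\mathcal G$ of probability tending to one on which, for all $k\le(t+1)/\sqrt\varepsilon$, the samples have norm at most $L$ and $\|R_k-R_0\|\le\varepsilon^{1/5}$.

On $\mathcal G$, we may replace $R_{k-1}$ by $R_0$ in Theorem 3.1 and drop $m$. The resulting errors are at most $\delta=\varepsilon^b$, for any fixed $0<b<\min(1/5,\beta/2)$. We now write $w_k$ for $R_0w_k$. The pairs $(w_k,\nu_k)$ are independent and identically distributed, and each is independent of the past. The variable $\nu_k\sim\mathcal N(0,\sigma^2I)$ is independent of $w_k$.

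As long as $\rho$ has not exceeded $\bar\rho=1+\sqrt{\gamma/\mu}$, we have

$$\begin{aligned}
S_k&=\Sigma_{k-1}+P+\sigma^2I,\qquad E_k=[w_{k\perp}+\nu_k]-X_{k-1}-2\rho_{k-1}(0\ \ c),\\
z_k^+&=r_{k-1}-p_3\rho_{k-1}^2-\mathrm i\rho_{k-1}w_{k,3}-\tfrac14\langle E_k^TS_k^{-1}E_k\rangle+O(\delta),\\
\Sigma_k&=\sigma^2I-\sigma^4O_k^TS_k^{-1}O_k+O(\delta),\\
X_k&=[\nu_k]-\sigma^2O_k^TS_k^{-1}E_kO_k+O(\delta).
\end{aligned} \tag{A1}$$

Here $r_k=|z_k^+|$, $\Delta_k:=\varphi_k-\varphi_{k-1}=\arg z_k^+$, and $O_k=[e^{\mathrm i\Delta_k/2}]$.

Extend the noise to nonpositive times by independent copies, and define the stationary sequence

$$h_k=\sum_{l\ge0}\vartheta^{l/8}(1+|w_{k-l}|+|\nu_{k-l}|).$$

It has finite moments and satisfies $h_l\le\vartheta^{-(k-l)/8}h_k$ for $l\le k$. By (9),

$$\|X_k\|,\ \|E_k\|\le C_0h_k,\qquad |z_k^+-r_{k-1}|\le Ch_k^2. \tag{A2}$$

*2) Averaging.* Following the usual approach in stochastic approximation [16], we first freeze $\rho$ and set $O_k=I$ and $\delta=0$.

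The recursion for $S_k$ then has the fixed point $S_*=\operatorname{diag}(S_{*1},S_{*2})$, where $S_{*i}>\sigma^2$ solves $S=2\sigma^2+p_i-\sigma^4/S$. Put $\Gamma=\sigma^2S_*^{-1}=\operatorname{diag}(g_1,g_2)$. The quadratic equation gives

$$S_{*i}(1-g_i)^2=p_i,\qquad S_{*i}(1-g_i^2)=\sqrt{p_i^2+4p_i\sigma^2}.$$

With $d_k=w_{k\perp}+\nu_k-\nu_{k-1}$, the stationary innovation is

$$E_k^*(\rho)=E_k^0-2\rho\,\big(0\ \ (I-\Gamma)^{-1}c\big),\qquad E_k^0=\sum_{l\ge0}\Gamma^l[d_{k-l}].$$

The two components of $d$ are independent processes. In the first column of $E_k^0$, row $i$ filters component $i$ with pole $g_i$. In the second column, up to sign, it filters the other component with the same pole. A filtered component with process variance $p$ has variance $p/(1-g_i^2)+2\sigma^2/(1+g_i)$.

It follows that the off-diagonal entry of $E_k^{0T}S_*^{-1}E_k^0$ has zero mean, and

$$-\tfrac14\mathbb E\langle E_k^{0T}S_*^{-1}E_k^0\rangle=\frac{p_1-p_2}4\left(\frac1{S_{*2}(1-g_2^2)}-\frac1{S_{*1}(1-g_1^2)}\right)=\gamma.$$

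The deterministic part of $E_k^*(\rho)$ contributes $\rho^2c^TP^{-1}c$. The frozen increment of $z$ is therefore

$$-p_3\rho^2-\mathrm i\rho w_{k,3}-\tfrac14\langle E_k^{*T}S_*^{-1}E_k^*\rangle=\gamma-\mu\rho^2+\xi_k^0+\rho\,\xi_k^1, \tag{A3}$$

where $\xi^0$ and $\xi^1$ are centered stationary sequences with exponentially decaying covariances.

The sums of their first $n$ terms are Gaussian polynomials of degree at most two with variance $O(n)$. Their eighth moments are thus $O(n^4)$. By the Borel–Cantelli lemma and the ergodic theorem, the event

$$\Big|\sum_{l=1}^n\xi_l^0\Big|+\Big|\sum_{l=1}^n\xi_l^1\Big|\le\Lambda n^{2/3},\qquad\sum_{l=1}^nh_l^4\le\Lambda n\qquad\text{for all }n\ge1 \tag{A4}$$

has a probability that tends to one as $\Lambda\to\infty$.

**Lemma A.1.** Fix $\Lambda$ and $t$, and let $\gamma>0$ and $0\le\sqrt\varepsilon\le\delta$. Suppose that (A1) holds as long as $\rho\le\bar\rho$. In $S_k$, the matrix $P$ may be replaced by $Y_k\succeq p_2I$ with $Y_k=P+O(1/r_{k-1})$. Assume (A4), $\|X_0\|\le\Lambda$, $0\prec\Sigma_0\preceq2\sigma^2I$ and $\mu\varepsilon r_0^2\le\gamma/4$. Let $\bar r$ solve

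$$\bar r'=\gamma-\mu\varepsilon\bar r^2,\qquad\bar r(0)=r_0.$$

If $r_0$ is large enough and $\delta$ is small enough, then for all $n$ with $n\sqrt\varepsilon\le t$,

$$|r_n-\bar r(n)|\le C(n^{2/3}+\delta n),\qquad|\varphi_n-\varphi_0|\le C\big(r_0^{-1/3}+\delta\log(2+n)\big).$$

The constant and the thresholds depend on $\Lambda$ and $t$, but not on $r_0$, $\varepsilon$ or $n$.

*Proof.* We have $\bar r'(n)\ge\frac34\gamma e^{-2t\sqrt{\gamma\mu}}$ and $\sqrt\varepsilon\,\bar r\le\sqrt{\gamma/\mu}$. Assume inductively that $r_l\ge\bar r(l)/2$ and $\rho_l\le\bar\rho$ for $l<n$. Then $r_{l-1}\ge(r_0+l)/C$, and (A2) holds with constants depending on $\Lambda$. Hence, for $l\le n$,

$$|\Delta_l|\le\frac{Ch_l^2}{r_0+l},\qquad|\rho_l-\rho_{l-1}|\le C\sqrt\varepsilon\,h_l^2.$$

Put $D_l=\|S_l-S_*\|$ and $D_l'=\|E_l-E_l^*(\rho_{l-1})\|$. Subtracting the frozen recursion from (A1) gives

$$\begin{aligned}D_{l+1}&\le\vartheta^2D_l+C\big(|\Delta_l|+(r_0+l)^{-1}+\delta\big),\\ D'_{l+1}&\le\vartheta D_l'+Ch_l(D_l+|\Delta_l|)+C\big(|\rho_l-\rho_{l-1}|+\delta\big).\end{aligned}$$

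Let $a_l=(r_0+l)^{-1}+\vartheta^{l/2}+\delta$. Summing the geometric series yields $D_l\le Ch_l^2a_l$ and $D_l'\le Ch_l^3a_l$. By (A3),

$$z_l^+=r_{l-1}+\gamma-\mu\rho_{l-1}^2+\xi_l^0+\rho_{l-1}\xi_l^1+O(h_l^4a_l). \tag{A5}$$

We use two consequences of (A4) and summation by parts. First, $\sum h_l^4b_l\le\Lambda\sum b_l$ for every nonnegative decreasing sequence $b_l$. Second, the total variation of $\rho$ is at most $C\sqrt\varepsilon\Lambda n\le C$, so

$$W_n:=\sum_{l\le n}(\xi_l^0+\rho_{l-1}\xi_l^1)=O(n^{2/3}).$$

For all complex $x$, we have $|1+x|=1+\operatorname{Re}x+O(|x|^2)$. Taking moduli in (A5) and summing, we obtain

$$r_n=r_0+\sum_{l<n}(\gamma-\mu\varepsilon r_l^2)+O(n^{2/3}+\delta n).$$

The function $\bar r$ satisfies the same relation. Since $\varepsilon|r_l^2-\bar r(l)^2|\le2\bar\rho\sqrt\varepsilon\,|r_l-\bar r(l)|$, Gronwall's inequality gives the first bound. That bound is at most $C(r_0^{-1/3}+\delta)(r_0+n)$, which closes the induction for large $r_0$ and small $\delta$.

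Similarly, $\arg(1+x)=\operatorname{Im}x+O(|x|^2)$ gives

$$\varphi_n-\varphi_0=\sum_{l\le n}\frac{\operatorname{Im}(W_l-W_{l-1})}{r_{l-1}}+O\Big(\sum_{l\le n}\frac{h_l^4a_l}{r_0+l}\Big).$$

The last term is $O(r_0^{-1}+\delta\log(2+n))$. By summation by parts, the first sum is at most

$$\frac{Cn^{2/3}}{r_0+n}+C\sum_l\frac{l^{2/3}h_l^2}{(r_0+l)^2}\le Cr_0^{-1/3}.$$

This proves the second bound. ∎

*3) Escape from small concentrations.* Fix $H_0>\max\{\mathbb Eh_0,\ 4/(1-\vartheta^{1/8})\}$ and put $H=C_0H_0$.

**Lemma A.2.** For any $r_*$, let $\tau$ be the first step at which $r_k\ge r_*$ and $\|X_k\|\le H$. Then

$$\lim_{k_0\to\infty}\limsup_{\varepsilon\to0}\mathbb P(\tau>k_0)=0.$$

*Proof.* Call a time *calm* if $h_k\le H_0$, and call a step *quiet* if $|w_k|,|\nu_k|\le1$. By the ergodic theorem, calm times recur almost surely. A quiet step preserves calmness. On $\mathcal G$, $\rho$ tends to zero with $\varepsilon$ over any fixed number of steps, so (A1) and (A2) apply.

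By (A1) and (2),

$$|\langle S_{k+1}\rangle|\ge p_1-p_2-|\langle S_k\rangle|-O(\delta).$$

Start at a calm time with $r<r_*$. After at most one quiet step, the next matrix $S$, which is determined by the past, satisfies $|\langle S\rangle|\ge(p_1-p_2)/3$. Consider the event that the next sample has $|w-Me_1|\le1$ and $|\nu|\le1$, and that it is followed by $\lceil C\log M\rceil$ quiet steps. For a suitable $C$, this event ends at a calm time. We claim that it also ends with $r\ge r_*$ if $M$ is large.

Divide $X$, $E$ and the noise by $M$, and divide $r$ by $M^2$. Letting $\varepsilon\to0$ and then $M\to\infty$ leads to the recursion (A1) with $\rho=\delta=0$, initial values $r=0$ and $X=0$, first innovation $E=I$, and no later noise.

In this limit, the first step gives

$$z^+=\frac{\langle S\rangle}{4\det S},$$

whose modulus is at least a constant $c_1>0$. By (2), the subsequent alignment diagonalizes $S$ with its larger eigenvalue first.

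Since $p_1>p_2$, all later matrices $S$ and $E$ are diagonal. They satisfy $S_{11}\ge S_{22}$ and $0\le E_{11}\le E_{22}$, because each entry $E_{ii}$ is multiplied by $\sigma^2/S_{ii}$ at each step. The later increments of $z$ are therefore

$$\tfrac14\big(E_{22}^2/S_{22}-E_{11}^2/S_{11}\big)\ge0,$$

and $r\ge c_1$ at all later steps.

The recursion is continuous along this trajectory, since $z^+\neq0$, and the first matrix $S$ ranges over a compact set. Thus, for any fixed $n_0$ and large $M$, the unscaled process has $r\ge c_1M^2/2$ after $n_0$ steps.

In the $l$-th quiet step, $\|E\|\le C(\vartheta^lM+1)$. The remaining steps therefore change $r$ by at most $C\vartheta^{2n_0}M^2+C\log M$. Choosing first $n_0$ and then $M$ gives $r\ge c_1M^2/4\ge r_*$, as claimed.

The event has a conditional probability bounded below by some $\pi_0>0$, independently of the past and of $\varepsilon$. Repeating the attempt at successive calm times, $N$ attempts all fail with probability at most $(1-\pi_0)^N$. This proves the lemma. ∎

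*4) Proof of Theorem 4.1.* Fix $\eta>0$. Choose $\Lambda\ge H$ such that (A4) has probability at least $1-\eta$. Choose $r_*$ so large that Lemma A.1 applies with $Cr_*^{-1/3}\le\eta$. Then choose $k_0$ such that $\limsup_{\varepsilon\to0}\mathbb P(\tau>k_0)\le\eta$.

The noise after the stopping time $\tau$ is independent of the past and has the original law. We complete it with a new independent past and apply Lemma A.1 from time $\tau$. On $\mathcal G\cap\{\tau\le k_0\}$, we have $r_\tau\le Ck_0L^2$, so $\rho_\tau\to0$. Consequently, with probability at least $1-2\eta-o(1)$,

$$\rho_k=\sqrt{\gamma/\mu}\,\tanh(t\sqrt{\gamma\mu})+o(1),\qquad|\varphi_k-\varphi_{k_0}|\le2\eta+o(1). \tag{A6}$$

Since $\eta$ is arbitrary, (7) gives statement (i).

For statement (ii), let $\theta$ be random again. The measurements $y_l$ do not depend on $\theta$. Given the gyro noise, the laws of $y_1',\dots,y'_{k_0}$ for two values of $\theta$ have Kullback–Leibler divergence at most $2jk_0\to0$. By Pinsker's inequality, $\hat R_{k_0}$ is asymptotically independent of $\theta$.

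Moreover,

$$\hat R_{k_0}R_{k_0}^T=\hat R_{k_0}R_*^TZ(-\theta)+o(1),$$

and by (7) this matrix equals $Z(\varphi_{k_0})+o(1)$. Since $\theta$ is uniform, $\varphi_{k_0}$ is asymptotically uniform on the circle. Combining this with (A6) and (7), and letting $\eta\to0$, proves (ii). ∎

## APPENDIX B

We prove the second statement of Proposition 5.1. Moment matching gives $\Phi_\varepsilon(F)$ the first moment $\mathbb E[R]D$, where

$$D=I+\tfrac\varepsilon2(Q-\operatorname{tr}(Q)I)=\mathbb E\exp(\sqrt\varepsilon w^\wedge)+O(\varepsilon^2).$$

The first condition of Definition 5.1 follows from the continuity of the inverse moment map.

For the second condition, write $\zeta=(1-\varepsilon|\omega|^2/4)^{1/2}\zeta_0$. Under the uniform measure on the unit quaternions, $\zeta_0$ is uniform on the unit circle, and $\omega$ is independent of it and uniform on the disc $|\omega|<2/\sqrt\varepsilon$.

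The MFDs form an exponential family with the nine statistics $(\zeta^2,\omega\zeta^T,\omega\omega^T)$. Consider the open set of parameters with a positive definite $\omega\omega$ block. On this set, dominated convergence shows that the log-partition functions with respect to $d\zeta_0\,d\omega$ converge as $\varepsilon\to0$. The limit is the log-partition function of the family on $\mathbb S^1\times\mathbb R^2$ in which $\zeta^2$ is von Mises with parameter $z$, and $\omega\sim\mathcal N(X\zeta,\Sigma)$ given $\zeta$.

These functions are convex, so they converge locally uniformly together with their gradients [17, Theorems 10.8 and 25.7]. The limit is strictly convex. Hence the ridge coordinates converge to $(\Sigma,X,z)$ if and only if the nine moments converge to the corresponding limit moments. The converse implication holds because each parameter minimizes a convex function, and the limit function has a unique minimizer.

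The moments $\mathbb E[R]$ and $\mathbb E[qq^T]$ determine each other affinely. The rule therefore matches the moments of $q\exp(\sqrt\varepsilon w/2)$ up to $O(\varepsilon^2)$, which is negligible after rescaling. By (1), this multiplication maps $(\zeta,\omega)$ to $(\zeta,\omega+\zeta w_\perp)$ in the limit, where $w_\perp\sim\mathcal N(0,P)$ is independent of $(\zeta,\omega)$.

The first two groups of moments are unchanged, and $\mathbb E[\omega\omega^T]$ increases by $\mathbb E\big([\zeta]P[\zeta]^T\big)$. In the aligned frame $\mathbb E\zeta^2=A(r)$, so this increase equals $Y(r)$ by (2). The resulting moments are those of $(\Sigma+Y(r),X,r)$. Finally, $0\le A(r)\le1$ and $1-A(r)=O(1/r)$, which give the required bounds on $Y$. ∎
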